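\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cC}{{\cal C}}
\newcommand{\cI}{{\cal I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{A short convergence proof for iterative proportional scaling
via decomposable submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short and self-contained proof of the theorem of Endo and
  Takemura that iterative proportional scaling (IPS) via decomposable
  submodels converges to the maximum likelihood estimate (MLE) when
  each scaling factor is raised to the power that preserves total
  probability.  The inequality of arithmetic and geometric means shows
  that this power is at least $1/v$ for a submodel with $v$ generators.
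  A single induction then gives both the convergence and the
  likelihood equations.  The proof allows zero marginals, an MLE on
  the boundary and non-cyclic orders of the submodels.  We also show
  that the corollary on smaller powers needs an additional hypothesis,
  and prove it in a corrected form.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
arithmetic-geometric mean inequality,
contingency table,
decomposable model,
iterative proportional fitting,
Pinsker's inequality.

\section{Introduction}
\label{sec:intro}

Iterative proportional scaling goes back to Deming and Stephan
\cite{ds}, and its convergence has been established in several ways.
Ireland and Kullback \cite{ik} and Kullback \cite{kullback} worked with
information inequalities, Fienberg \cite{fienberg} argued
geometrically, and Csisz\'ar \cite{csiszar} treated IPS as a cycle of
$I$-projections.  Darroch and Ratcliff \cite{dr} extended the method to
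general log-linear models.  Endo and Takemura \cite{et} introduced a
version in which one step uses all the marginals of a decomposable
submodel.  Their main theorem (Theorem 3.1 of \cite{et}) states that it
converges to the MLE if the scaling factor is raised to the exponent
$\alpha_0$ which makes the updated table sum to one.

The proof in \cite{et}, the only one known to us, has three parts.  The
exponent is obtained by differentiating the total mass and applying the
log sum inequality.  Next, Csisz\'ar's Pythagorean identity is invoked,
and the divergence from the MLE is shown to decrease by the log sum
inequality again.  For the passage from decrease to convergence the
reader is referred to \cite{kullback}.  This last part takes further
work.  The classical argument uses that a step fits its marginal
exactly, and that the decrease equals the divergence between successive
iterates.  Neither property is available here, since the step is not a
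projection.

In this paper we prove the whole theorem from two observations.  First,
the scaling factor is a product of $v$ functions, each of mean at most
one under the current estimate.  This yields the existence of
$\alpha_0$ and the bound $\alpha_0\ge 1/v$ together.  Second, a step
cannot increase the divergence from {\em any} distribution having the
observed marginals on the submodel in use.  As a result, an iterate
which comes close to an accumulation point late enough is trapped near
it.  We need no derivative, no log sum inequality, no convergence
theory for conventional IPS and no estimate of the distance between
successive iterates.  The existence of the MLE is not assumed either.

The tools have precedents.  Darroch and Ratcliff \cite{dr} used the
inequality of arithmetic and geometric means to bound the mass of their
iterates, and we apply their device to ratios of conditional
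probabilities.  Measuring divergence from an accumulation point is part
of the proof in \cite{csiszar}.  Arguments of this kind for arbitrary
orders were given by Elsner, Koltracht and Neumann \cite{ekn} for
paracontractions and by Bauschke and Borwein \cite{bb} for Bregman
projections.  From \cite{et} we keep the use of convexity in the
exponent and the formula for the one-step decrease, which appears there
with the MLE as the reference distribution.  No result of these papers
is assumed.

Section \ref{sec:preliminaries} fixes the notation.  Section
\ref{sec:main} contains the bound on the exponent, the proof of the
theorem and the treatment of smaller exponents.  Section
\ref{sec:discussions} comments on the bound.

\section{Preliminaries}
\label{sec:preliminaries}

This section collects the standard facts that we use, in the notation
of \cite{et} and \cite{lauritzen}.

Consider a table with a finite set $\Delta$ of variables, a finite set
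$\cI$ of cells and empirical distribution $r$.  Some $r(i)$ may be
zero.  For a probability distribution $q$ and $a\subset\Delta$, we write
$q[a]$ for the marginal on $a$ and $q(i_a)$ for its value at the
marginal cell $i_a\in\cI_a$, with $q(i_\emptyset)=1$.  We say that $q$
{\em fits} a family $\cC$ of subsets of $\Delta$ if $q[C]=r[C]$ for all
$C\in\cC$.

Let
\[
I(p:q)=\sum_{i:\,p(i)>0} p(i)\log\frac{p(i)}{q(i)},
\qquad
\|p-q\|=\sum_i |p(i)-q(i)| .
\]
For fixed $p$, the divergence $I(p:q)$ is a continuous function of $q$
with values in $[0,\infty]$.  Taking marginals does not increase
$\|p-q\|$.  Pinsker's inequality (Lemma 11.6.1 of \cite{ct}) states
that $\|p-q\|\le\sqrt{2I(p:q)}$ for all probability distributions $p,q$
on a finite set.

The hierarchical model $M(\cC)$ with generating class $\cC$ is the
closure of the set of distributions
$q(i)=\prod_{C\in\cC}\mu_C(i_C)$ with positive factors $\mu_C$.  It
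contains the distributions of this form with nonnegative factors, as
one sees by adding a small constant to each factor and normalizing.
An MLE is a minimizer of $I(r:q)$ over $q\in M(\cC)$.  It is recognized
by the likelihood equations:
\begin{equation}
\label{eq:mle}
\text{if $p^*\in M(\cC)$ fits $\cC$, then $p^*$ is the unique MLE.}
\end{equation}
Indeed, if $q$ has positive factors, then $\log q$ has the same mean
under $r$ and $p^*$.  Hence $I(r:q)=I(p^*:q)+c$ with a finite constant
$c$.  This extends to all $q\in M(\cC)$ by continuity, and the
right-hand side is least exactly at $q=p^*$.

A generating class $\cC'$ is {\em decomposable} if it can be ordered as
$C_1,\dots,C_v$ so that each $S_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$,
$k\ge2$, lies in one of $C_1,\dots,C_{k-1}$.  Put $S_1=\emptyset$ and
$\Delta'=C_1\cup\dots\cup C_v$.  With the convention $0/0=0$, the
{\em maximum-entropy extension}
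\begin{equation}
\label{eq:ext}
q_{\cC'}(i)=\prod_{k=1}^v \frac{q(i_{C_k})}{q(i_{S_k})}
\end{equation}
is a probability distribution on $\cI_{\Delta'}$ with
$q_{\cC'}[C_k]=q[C_k]$ for every $k$.  This follows by induction on
$v$, because the last factor is a conditional distribution given
$i_{S_v}$ and $S_v$ lies in an earlier generator.  We also regard
$q_{\cC'}$ as a function on $\cI$.

\section{Convergence of scaling via decomposable submodels}
\label{sec:main}

We first construct the exponent and state the algorithm.  We then prove
the theorem, and finally turn to smaller exponents.

\subsection{The algorithm and its exponent}
\label{subsec:algorithm}

\begin{lemma}
\label{lem}
Let $\cC'$ be decomposable with $v$ generators, and let $q$ be a
probability distribution which is positive on the support of $r$.  Put
\[
R=\frac{r_{\cC'}}{q_{\cC'}},\qquad
g(\alpha)=\sum_{i\in\cI}q(i)R(i)^\alpha\quad(\alpha>0).
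\]
\begin{itemize}
\item[\rm(a)] If a distribution $s$ fits $\cC'$, then $R>0$ on the
support of $s$, and the mean of $\log R$ under $s$ is
$I(r_{\cC'}:q_{\cC'})<\infty$.
\item[\rm(b)] If $q$ does not fit $\cC'$, then $g(\alpha)=1$ has a
unique positive root $\alpha_0$.  Moreover $\alpha_0\ge1/v$, and
$g\le1$ on $(0,\alpha_0]$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:ext}) we have $R=f_1\cdots f_v$, where
\[
f_k(i)=\frac{r(i_{C_k})}{r(i_{S_k})}\,\frac{q(i_{S_k})}{q(i_{C_k})}>0
\quad\text{if } r(i_{C_k})>0,
\]
and $f_k(i)=0$ otherwise.  As $f_k$ depends only on $i_{C_k}$, the mean
of $\log R=\sum_k\log f_k$ is finite and is the same under all
distributions that fit $\cC'$.  Computing it under $r_{\cC'}$ gives (a).

For (b), the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:amgm}
g(1/v)\le\frac1v\sum_{k=1}^v\sum_i q(i)f_k(i)
=\frac1v\sum_{k=1}^v\sum_{i_{C_k}}
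q(i_{S_k})\frac{r(i_{C_k})}{r(i_{S_k})}\le1 .
\end{equation}
Since $q_{\cC'}\ne r_{\cC'}$, part (a) shows that $\log R$ has positive
mean under $r$.  So some cell has $R(i)>1$ and $r(i)>0$, hence
$q(i)>0$.  Thus $g$, a sum of exponentials, is strictly convex and tends
to infinity.  By (\ref{eq:amgm}) it takes the value $1$ at some
$\alpha_0\ge1/v$.  As $g(0+)\le1$, strict convexity gives $g<1$ on
$(0,\alpha_0)$ and $g>1$ on $(\alpha_0,\infty)$.
\end{proof}

If $q$ fits $\cC'$, then $qR^\alpha=q$ for every $\alpha>0$, and we put
$\alpha_0=1$.

Let $\cC_1,\dots,\cC_u$ be decomposable classes which {\em span} $\cC$.
This means that every member of every $\cC_j$ is contained in a member
of $\cC$, and that every member of $\cC$ belongs to some $\cC_j$.  We
abbreviate $q_{\cC_j}$ to $q_j$.  Let $j(0),j(1),\dots$ be a sequence in
$\{1,\dots,u\}$ taking each value infinitely often.  The choice in
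\cite{et} is $j(t)=(t \bmod u)+1$.

\bigskip\noindent
{\bf Algorithm A}\qquad (Algorithm 3 of \cite{et})\\
Start from the uniform distribution $p^{(0)}$ and set
\[
p^{(t+1)}=p^{(t)}R_t^{\,\alpha_0^{(t)}},\qquad
R_t=\frac{r_{j(t)}}{p^{(t)}_{j(t)}},
\]
where $\alpha_0^{(t)}$ is the exponent $\alpha_0$ for $q=p^{(t)}$ and
$\cC'=\cC_{j(t)}$.

\bigskip
By Lemma \ref{lem}(a) with $s=r$, the iterates stay positive on the
support of $r$, so every step is defined.  Each iterate is a
probability distribution and a product of nonnegative functions of the
$i_C$, $C\in\cC$.  Hence it belongs to $M(\cC)$.

\subsection{Correctness of the algorithm}
\label{subsec:correctness}

\begin{theorem}
\label{thm}
For every empirical distribution $r$, the iterates of {\rm Algorithm A}
converge to the MLE under $M(\cC)$.
\end{theorem}

\begin{proof}
Put $d_t=I(r_{j(t)}:p^{(t)}_{j(t)})$.  By Lemma \ref{lem}(a),
\begin{equation}
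\label{eq:decrease}
I(s:p^{(t+1)})=I(s:p^{(t)})-\alpha_0^{(t)}d_t
\qquad\text{whenever $s$ fits $\cC_{j(t)}$.}
\end{equation}
Taking $s=r$ gives $\sum_t\alpha_0^{(t)}d_t\le I(r:p^{(0)})<\infty$.
Since $\alpha_0^{(t)}\ge1/\max_j|\cC_j|$, we have $d_t\to0$.

Let $p^*$ be an accumulation point of the iterates in the compact set
$M(\cC)$.  For $C\in\cC_{j(t)}$, the triangle inequality through
$p^{(t)}[C]$ and Pinsker's inequality give
\begin{equation}
\label{eq:triangle}
\begin{split}
\|p^*[C]-r[C]\|
&\le\|p^*-p^{(t)}\|+\|p^{(t)}_{j(t)}-r_{j(t)}\|\\
&\le\sqrt{2I(p^*:p^{(t)})}+\sqrt{2d_t}.
\end{split}
\end{equation}
The left-hand side has only finitely many possible values.  So for
every sufficiently small $\varepsilon>0$ and all $t$,
\begin{equation}
\label{eq:trap}
I(p^*:p^{(t)})<\varepsilon\ \text{ and }\ d_t<\varepsilon
\quad\Longrightarrow\quad p^*\text{ fits }\cC_{j(t)}.
\end{equation}

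Choose $T$ such that $I(p^*:p^{(T)})<\varepsilon$ and $d_t<\varepsilon$
for all $t\ge T$.  If $t\ge T$ and $I(p^*:p^{(t)})<\varepsilon$, then
$p^*$ fits $\cC_{j(t)}$ by (\ref{eq:trap}), and therefore
$I(p^*:p^{(t+1)})<\varepsilon$ by (\ref{eq:decrease}).  By induction,
\[
I(p^*:p^{(t)})<\varepsilon
\quad\text{and}\quad
p^*\text{ fits }\cC_{j(t)}
\qquad\text{for all } t\ge T.
\]
The first statement gives $p^{(t)}\to p^*$, because $\varepsilon$ is
arbitrarily small.  The second shows that $p^*$ fits every $\cC_j$, and
hence $\cC$.  By (\ref{eq:mle}), $p^*$ is the MLE.
\end{proof}

\subsection{Smaller exponents}
\label{subsec:smaller}

The proof of the main theorem is now complete.  Endo and Takemura also
consider the following variant, which we write in terms of its
normalized iterates.

\bigskip\noindent
{\bf Algorithm B}\qquad (Algorithm 2 of \cite{et})\\
Proceed as in Algorithm A, but with a chosen exponent $\alpha^{(t)}>0$,
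and let $p^{(t+1)}$ be the probability distribution proportional to
$p^{(t)}R_t^{\,\alpha^{(t)}}$.

\bigskip
Corollary 3.1 of \cite{et} asserts convergence to the MLE whenever
$0<\alpha^{(t)}\le\alpha_0^{(t)}$.  This can fail if the exponents tend
to zero quickly.

\begin{ex}
Take the saturated model for one binary variable, with $u=1$ and
$r=(2/3,1/3)$.  Then $R_t=r/p^{(t)}$ and $\alpha_0^{(t)}=1$.  The error
in the log odds, $\theta_t=\log\{p^{(t)}(1)/p^{(t)}(2)\}-\log2$,
satisfies $\theta_{t+1}=(1-\alpha^{(t)})\theta_t$.  For
$\alpha^{(t)}=(t+2)^{-2}$ we get $\theta_t\to\theta_0/2\ne0$.  The
divergence from the MLE decreases strictly at every step, yet the limit
is not the MLE.
\end{ex}

If $\inf_t\alpha^{(t)}>0$, the assertion follows from the proof of
Theorem \ref{thm}, with ``$\le$'' and $\alpha^{(t)}$ in
(\ref{eq:decrease}).  A small modification gives it under a weaker
condition, of the type used by Aharoni and Censor \cite{ac} for
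Euclidean projections.

\begin{corollary}
\label{cor}
Suppose that $0<\alpha^{(t)}\le\alpha_0^{(t)}$ for all $t$ and that
$\sum_{t:\,j(t)=j}\alpha^{(t)}=\infty$ for each $j$.  Then the iterates
of {\rm Algorithm B} converge to the MLE.
\end{corollary}

\begin{proof}
The normalizing constant is at most one by Lemma \ref{lem}(b).  Hence,
if $R_t>0$ on the support of $s$,
\begin{equation}
\label{eq:decrease2}
I(s:p^{(t+1)})\le I(s:p^{(t)})
-\alpha^{(t)}\sum_{i:\,s(i)>0}s(i)\log R_t(i).
\end{equation}
With $d_t$ as before, $s=r$ gives $\sum_t\alpha^{(t)}d_t<\infty$.  Let
$p^*\in M(\cC)$ be an accumulation point.  Then (\ref{eq:triangle})
still holds, and we fix $\varepsilon$ satisfying (\ref{eq:trap}).  A
cell with $r_j(i)=0$ has probability zero after the first use of
$\cC_j$.  So there is $K>0$ such that $R_t\ge r_{j(t)}\ge e^{-K}$ on the
support of $p^*$ for all $t$.  Put
\[
V_t=I(p^*:p^{(t)})
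+\frac K\varepsilon\sum_{\tau\ge t}\alpha^{(\tau)}d_\tau .
\]
We claim that $V_t<\varepsilon$ implies $V_{t+1}\le V_t$.  If
$d_t<\varepsilon$, then $p^*$ fits $\cC_{j(t)}$, and neither term
increases.  If $d_t\ge\varepsilon$, the first term increases by at most
$K\alpha^{(t)}$ by (\ref{eq:decrease2}), and the second decreases by at
least as much.  This proves the claim.  Since $\liminf V_t=0$, we obtain
$V_t\to0$ and $p^{(t)}\to p^*$.

For each $j$, the hypothesis and $\sum_t\alpha^{(t)}d_t<\infty$ force
$\liminf d_t=0$ along the steps with $j(t)=j$.  Hence $p^*$ fits $\cC_j$
by (\ref{eq:triangle}), and (\ref{eq:mle}) applies.
\end{proof}

\section{Some discussions}
\label{sec:discussions}

Lemma \ref{lem} and Corollary \ref{cor} show that the explicit choice
$\alpha^{(t)}=1/|\cC_{j(t)}|$ always leads to the MLE.  Thus convergence
can be guaranteed without solving $g(\alpha)=1$ at any step.  When each
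submodel has a single generator, this choice is conventional IPS.

The constant $1/v$ in Lemma \ref{lem} is best possible.  Take binary
variables $0,1,\dots,v$ and $\cC'=\{\{0,1\},\dots,\{0,v\}\}$.  Let
$q\ne r$ both have support $\{i: i_1=\dots=i_v\}$ and have the same
marginal for the variable $0$.  On this support every $f_k$ equals
$r/q$.  Hence $qR^{1/v}=r$ and $\alpha_0=1/v$.

In particular $\alpha_0$ can be much smaller than one.  Our argument
therefore does not decide the convergence of the unadjusted iteration
$\alpha^{(t)}\equiv1$ (Algorithm 1 of \cite{et}), which is not covered by
the theorem of \cite{et} either.

\end{document}
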